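# The Price of Unknown Dynamics in Online Optimization with Arbitrarily Many Latent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tripathi, Pasqualetti and Raissi forecast the minimizer of a strongly convex cost from $N$ noisy gradients, when its $p$ parameters follow unknown linear Gaussian dynamics. Their error bound grows with $p$. We study the best error attainable uniformly in $p$. We fix the number $n$ of decision variables, allow queries chosen by feedback, and assume bounded Lipschitz gradient features, power-bounded dynamics, and bounded stationary mean and variance. Suppose that the process-noise covariance has trace at most $1/N$ and that the forecast covers the next $N^{1/3}$ steps. Up to logarithmic factors, the minimax error with known dynamics is then $N^{-1/4}$. With unknown dynamics it is $N^{-1/4}$ for $n\le2$ and $N^{-(n+2)/(6n+4)}$ for $n\ge3$. The cumulative squared tracking error, which we also determine up to logarithmic factors, has the same transition.

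## I. Introduction

A model of how a cost changes lets an algorithm follow a fast-moving minimizer, but the model must usually be learned from the same gradients. The method of [1] reconstructs $p$ latent parameters from windows of $k\ge p/n$ gradients, identifies their transition matrix $A$, and propagates the result. With process-noise covariance $Q$ and excitation level $\alpha_k$, its error bound [1, Theorem III.4] contains the terms
$$\sqrt{\log N/N},\qquad \sqrt{p/\alpha_k},\qquad k\|A-I\|,\qquad \sqrt{k\operatorname{tr}Q}.$$

The minimizer has only $n$ coordinates, however large $p$ is. We therefore ask which guarantees hold for all $p$ at once, and whether knowing $A$ improves them. The answer changes between $n=2$ and $n=3$.

**Related work.** The closest work is [1], together with its noiseless predecessor [2], a distributed version [3], and regression with hidden linear dynamics [4]. These papers identify $A$, and their guarantees depend on $p$. Lower bounds for unstructured drift [5], [6] are expressed through total variation, which here can be linear in $N$ even without process noise. Dynamic mirror descent [7] exploits a supplied family of models. The predictors in [8], [9] avoid dependence on the hidden dimension for input-driven systems with restricted spectra. A root-mean-square rate near $N^{-1/4}$ is known for denoising scalar sums of sinusoids with bounded total amplitude [10]. We know of no earlier minimax result for the model of [1] that is uniform in $p$.

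Our upper bound borrows three ideas. Turning dynamic comparators into static ones follows [11]. Lifting to positive semidefinite matrices and running matrix multiplicative weights follows [12]. Averaging the factorizations $A^j=A^aA^{j-a}$ is in the spirit of [13].

**Contributions.** Let $\operatorname{tr}Q\le q$, and define
$$\Phi_H(\varepsilon)=\min\{1,\ \varepsilon^{1/4}+\sqrt{H\varepsilon}\},\qquad 
\varepsilon_N=\begin{cases}N^{-1},&n\le2,\\ N^{-(2n+4)/(3n+2)},&n\ge3.\end{cases}$$
The following statements hold for fixed $n$, under (A1)–(A3) below, in the worst case over $p$, and up to logarithmic factors.

First, for $n\ge3$ we construct costs on which every algorithm has error at least $\varepsilon_N^{1/4}$ at some point of any forecast window of length $H\ge N^{n/(3n+2)}$. With known dynamics, the optimal error is $\Phi_H(q+1/N)$ for every $n$.

Second, one algorithm with feedback queries attains $\Phi_h(q+\varepsilon_N)$ at every horizon $h$. It needs no persistent excitation, no stability margin and no smallness of $\|A-I\|$.

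Third, the minimax cumulative squared error is $N\sqrt q+N^{\max\{1/2,\,2n/(3n+2)\}}$. The forecasting bounds match if $n\le2$, if $q\ge\varepsilon_N$, or if $N^{n/(3n+2)}\le H\le N^{(n+2)/(3n+2)}$. A gap can remain in the other cases.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. The symbols $\lesssim,\gtrsim$ hide constants depending only on $n$ and the bound $K$ below. The symbols $\tilde O,\tilde\Theta$ also hide powers of $\log N$. Throughout, $N\ge N_0(n,K)$.

## II. Problem formulation

As in [1], the cost is $f(x,\theta(t))=g(x)^\top\theta(t)$, where $g:\mathbb R^n\to\mathbb R^p$ is known. With $C(x)=\partial g^\top/\partial x$,
$$\theta(t)=\bar\theta+\vartheta(t),\qquad \vartheta(t+1)=A\vartheta(t)+w_p(t),\qquad y(t)=C(x(t))\theta(t)+w_m(t).$$
The noises $w_p(t)\sim\mathcal N(0,Q)$ and $w_m(t)\sim\mathcal N(0,I_n)$ are all independent. The process $\vartheta$ is stationary and centered Gaussian, with covariance $\Sigma$. Let $X$ be the closed unit ball of $\mathbb R^n$, and let $\Theta$ be the open unit ball about $\bar\theta$.

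Fix $K\ge4$. For $0<q\le1/2$, the class $\mathcal P(q)$ consists of all instances, of any dimension $p$, that satisfy the following.

- **(A1)** The map $g$ is $C^2$. For $\theta\in\Theta$, we have $\nabla_x^2f(\cdot,\theta)\succeq I_n$ on $\mathbb R^n$, and the minimizer $x^*(\theta)$ lies in $X$.
- **(A2)** The matrix $A$ is Schur stable and invertible, $(A,Q^{1/2})$ is controllable, $\operatorname{tr}\Sigma\le1$, and $\operatorname{tr}Q\le q$.
- **(A3)** We have $\|\bar\theta\|\le K$ and $\|A^j\|\le K$ for all $j\ge0$. On $X$, the map $C$ is bounded by $K$ and is $K$-Lipschitz.

The bound on $\operatorname{tr}\Sigma$ is a weak form of the margin condition in [1, Remark 1]. Assumption (A3) replaces the excitation assumption of [1] by uniform bounds on quantities that are finite in each instance.

An algorithm knows $g,N,q,K$ and may randomize. It chooses queries $x(0),\dots,x(N-1)\in X$ using past measurements, and outputs estimates $\hat x(t)\in X$. A minimizer need not exist outside $\Theta$, so we measure
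$$e(t)=\|\hat x(t)-x^*(\theta(t))\|\,\mathbf 1\{\theta(t)\in\Theta\}\le2 .$$

**Definition 1 (Minimax errors).** For $1\le H\le N$, set
$$\mathcal E=\inf_{\rm alg}\sup_{\mathcal P(q)}\max_{N\le t<N+H}\mathbb E\,e(t),\qquad 
\mathcal R=\inf_{\rm alg}\sup_{\mathcal P(q)}\sum_{t=0}^{N-1}\mathbb E\,e(t)^2,$$
where $\hat x(t)=x(t)$ in $\mathcal R$. Let $\mathcal E^\circ$ and $\mathcal R^\circ$ be the same quantities for algorithms that are also told $(\bar\theta,A,Q)$.

Suppose $\theta\in\Theta$, and $\hat x$ minimizes $f(\cdot,\hat\theta)$ over $X$ for some $\hat\theta\in\mathbb R^p$. Strong convexity and first-order optimality give
$$\|\hat x-x^*\|^2\le(\hat x-x^*)^\top C(\hat x)\theta\le(\hat x-x^*)^\top C(\hat x)(\theta-\hat\theta).$$
Hence
$$\|\hat x-x^*(\theta)\|\le\|C(\hat x)(\hat\theta-\theta)\|.\tag{1}$$
In particular, $x^*$ is $K$-Lipschitz on $\Theta$.

## III. Lower bounds on the tracking error

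We introduce one family of costs and equip it first with known dynamics, then with unknown dynamics.

### A. A family of costs

Let $\ell\ge1$ be an integer, and put $d=\ell^n$, $s_0=1/(5\sqrt n)$ and $r=s_0/(3\ell)$. Divide $[-s_0/3,s_0/3]^n$ into $d$ cubic cells of side $2r$, with centers $x_a$. The *core* of cell $a$ is the ball of radius $r/4$ about $x_a$.

Fix a smooth $\phi$ supported in the open unit ball, with $\|\nabla\phi\|\le1$, $\|\nabla^2\phi\|\le1$, and $\nabla\phi=c_0\mathbf e_1$ on the ball of radius $1/2$. This is possible for a small constant $c_0\in(0,1/2]$. Define $\phi_a(x)=r^2\phi((x-x_a)/r)$ and
$$f(x,\theta)=\tfrac12\theta_0\|x\|^2-b^\top x+\sum_{a=1}^du_a\phi_a(x).\tag{2}$$
The vector $\theta$ consists of $(\theta_0,b,u)$ and further coordinates that do not enter the cost. The operating point has $\bar\theta_0=3$, $\|\bar b\|\le1/5$, and all other entries zero. We take $\bar b=0$ except in Remark 1.

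The $\phi_a$ have disjoint supports. On $\Theta$ this gives $\nabla^2_xf\succeq(3-\sqrt2)I$ and $\|x^*\|\le(6/5+r)/2<1$. On $X$, the map $C$ is bounded by $3$ and is $2$-Lipschitz. Thus the requirements on $g$ and $\bar\theta$ hold.

If $\theta\in\Theta$, $\theta_0=3$, and $b/3$ lies in the core of cell $a$, then
$$x^*(\theta)=(b-c_0r\,u_a\mathbf e_1)/3.\tag{3}$$
Indeed, this point is within $r/2$ of $x_a$, so the gradient vanishes there.

It is convenient to work on the boundary of (A2). A *limit instance* has cost (2), an invertible $A$ with $\|A\|\le1$, and a covariance $\Sigma\succeq0$ such that $\operatorname{tr}\Sigma<1$, $Q:=\Sigma-A\Sigma A^\top\succeq0$ and $\operatorname{tr}Q<q$.

**Lemma III.1 (Limit instances suffice).** For each limit instance there are instances in $\mathcal P(q)$, indexed by $\rho\uparrow1$ and with the same $g$, such that $\mathbb E_\rho e(t)^i\ge\mathbb E e(t)^i-o(1)$ for $i\in\{1,2\}$ and $0\le t<2N$. The $o(1)$ is uniform over algorithms.

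*Proof.* Take $A_\rho=\rho A$ and $\Sigma_\rho=\Sigma+(1-\rho)I$. Then
$$Q_\rho:=\Sigma_\rho-A_\rho\Sigma_\rho A_\rho^\top\succeq(1-\rho)(1-\rho^2)I,$$
so (A2) and (A3) hold for $\rho$ near $1$. Generate all trajectories from common standard normal vectors, so that $\theta_\rho(t)\to\theta(t)$ almost surely.

Condition on the two trajectories. By the chain rule, the relative entropy between the output laws of any algorithm is at most $\frac12K^2\sum_{t<N}\|\theta_\rho(t)-\theta(t)\|^2$. Since $\Theta$ is open, $x^*$ is continuous on $\Theta$, and $e\le2$, Pinsker's inequality and dominated convergence give the claim. ∎

**Lemma III.2 (Posterior uncertainty).** Let $\xi\sim\mathcal N(0,I)$. Suppose that, after subtracting known terms, $y(\tau)=F_\tau\xi+w_m(\tau)$. Suppose also that $F_\tau$ is determined by earlier measurements and by side information independent of $\xi$ and $w_m$. For vectors $c$ and $v\ne0$ determined by the side information, put
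$$\sigma^2=\frac{(c^\top v)^2}{\|v\|^2+\sum_\tau\|F_\tau v\|^2}.$$
Given the measurements and side information, every estimate of $c^\top\xi$ errs by at least $\sigma/10$ with probability at least $0.9$.

*Proof.* By Bayes' rule, the posterior is Gaussian with precision $\Lambda=I+\sum_\tau F_\tau^\top F_\tau$. Cauchy–Schwarz gives $c^\top\Lambda^{-1}c\ge(c^\top v)^2/(v^\top\Lambda v)=\sigma^2$. So the posterior density of $c^\top\xi$ is at most $0.4/\sigma$. ∎

### B. Known dynamics

**Lemma III.3.** We have $\mathcal E^\circ\gtrsim\Phi_H(q+1/N)$ and $\mathcal R^\circ\gtrsim N\sqrt{q+1/N}$.

*Proof.* In (2), keep $\theta_0=3$, $u=0$ and $b_2=\dots=b_n=0$. Then $x^*=b_1\mathbf e_1/3$, and every query reveals $b_1(\tau)$ in unit noise. Fix $\epsilon\in\{q,1/N\}$, an integer $1\le w\le1/\epsilon$, and a target time $0\le t<2N$.

We construct a limit instance with $\operatorname{tr}\Sigma=1/4$, not depending on $t$, in which $b_1$ is linear in a standard normal vector $\xi$. We also give a direction $v$ whose image $\psi$ under this linear map satisfies
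$$\|v\|^2\le\frac{32}{w\epsilon},\qquad \psi(t)\ge\tfrac12,\qquad|\psi|\le1,\qquad\psi(\tau)=0\ \text{ for }0\le\tau\le t-2w+1.\tag{4}$$

*Case $\epsilon=q$.* Let $b_1(\tau)=\sqrt{1-q}\,b_1(\tau-1)+\frac12\sqrt q\,\xi_\tau$, started in stationarity before time $-w$. Take $v_\tau=2/(w\sqrt q)$ for $t-w<\tau\le t$, and zero otherwise. Then (4) holds, because $(1-q)^{(w-1)/2}\ge e^{-1/2}$.

*Case $\epsilon=1/N$.* Let $S$ be the cyclic shift on $\mathbb R^{4N}$, and let $\chi$ be the normalized indicator of $w$ consecutive coordinates. The state
$$\frac1{4\sqrt N}\sum_{j=0}^{4N-1}\xi_jS^{\tau-j}\chi$$
is stationary under $S$, with total variance $1/4$. Let $b_1(\tau)$ be its coordinate along $\chi$. We have $\chi^\top S^j\chi=(1-|j|/w)_+$, where $|j|$ is cyclic distance. Hence (4) holds with $v_j=(4\sqrt N/w)\mathbf 1\{|j-t|<w\}$.

Apply Lemma III.2 to measurements at times in $[0,t-H]$. By (4), $\sigma^2\gtrsim(1/(w\epsilon)+w)^{-1}$, and $\sigma^2\gtrsim w\epsilon$ if $2w-1\le H$. One of the choices $w=\lfloor\epsilon^{-1/2}\rfloor$ and $w=\min\{\lceil H/2\rceil,\lfloor1/\epsilon\rfloor\}$ therefore gives $\sigma\gtrsim\Phi_H(\epsilon)$.

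Markov's inequality gives $\mathbb P(\theta(t)\notin\Theta)\le1/4$, so $\mathbb Ee(t)\gtrsim\Phi_H(\epsilon)$. For $\mathcal E^\circ$, take $t=N-1+H$. For $\mathcal R^\circ$, take $H=1$, square, and sum over $t<N$. Choose the larger $\epsilon$ and apply Lemma III.1. ∎

### C. Unknown dynamics

The construction combines two motions. A large rotation carries the minimizer through many cells, so the algorithm cannot concentrate its queries. Within each cell, the minimizer is displaced by a different unknown combination of the same $m$ oscillators. The cells share one budget of stationary variance, but each must be learned separately.

**Theorem III.4 (Lower bound).** For $n\ge3$,
$$\mathcal E\gtrsim\frac{\min\{H,\,N^{n/(3n+2)}\}^{(n-2)/(4n)}}{(N\log N)^{1/4}},\qquad 
\mathcal R\gtrsim\frac{N^{2n/(3n+2)}}{\sqrt{\log N}}.$$

*Proof.* Use (2) with $\ell\le N^{1/(3n+2)}$, and put
$$m=\Big\lceil\sqrt{N\log N/\ell^{\,n+2}}\,\Big\rceil\ \ge\ N^{n/(3n+2)}\ \ge\ d .$$

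*(I) The random instance.* Keep $\theta_0=3$. For $1\le i\le n$, let $\beta_i(t)=\beta_i(0)\exp(2\pi\mathrm it/\ell^{\,i})$, where all real and imaginary parts at time $0$ are independent $\mathcal N(0,s_0^2)$. Set $b_i=\operatorname{Re}\beta_i$. The imaginary parts are further coordinates of $\theta$.

Let $S$ be the direct sum of $m$ planar rotations with independent uniform angles $\omega_j$. Let $\zeta(t)=S^t\zeta(0)$, with $\zeta(0)\sim\mathcal N(0,I_{2m}/(8m))$. Let $M\in\mathbb R^{d\times2m}$ have independent $\mathcal N(0,1/(16m))$ entries. All these objects are independent. Set
$$u(t)=M\zeta(t).$$

The standard Gaussian norm bound $\mathbb P(4\sqrt m\|M\|>\sqrt d+\sqrt{2m}+z)\le e^{-z^2/2}$ gives $\mathbb P(\|M\|>1)\le e^{-m}$. When $\|M\|\le1$, the matrix
$$\Gamma=\begin{bmatrix}M\\(I-M^\top M)^{1/2}\end{bmatrix}$$
has orthonormal columns. We take $\Gamma\zeta(t)$, whose first $d$ entries are $u(t)$, as the last block of $\theta(t)$. It is stationary under the orthogonal matrix $\Gamma S\Gamma^\top+I-\Gamma\Gamma^\top$.

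Thus each $(M,\omega)$ with $\|M\|\le1$ defines a limit instance with the same $g$, with $Q=0$ and $\operatorname{tr}\Sigma=2/25+1/4$. The measurements are defined for every $M$. We keep $M$ Gaussian and discard $\{\|M\|>1\}$ at the end.

*(II) The minimizer visits many cells.* Call $t$ *good* if $b(t)/3$ lies in the core of some cell $a(t)$, and $\operatorname{Im}\beta_i(t)\in[s_0,2s_0]$ for every $i$. The cores occupy a fraction of the cube that does not depend on $\ell$. By stationarity, $\mathbb P(t\text{ good})\ge p_0$ for some $p_0=p_0(n)>0$.

Let $\mathcal T\subset[0,2N)$ consist of $d$ consecutive times. We claim that distinct good times $t,t'\in\mathcal T$ have distinct cells. Take the least $i$ such that $\ell^{\,i}$ does not divide $t-t'$. Then $i\le n$, and the phases of $\beta_i(t)$ and $\beta_i(t')$ differ by a multiple of $2\pi/\ell$ that is nonzero modulo $2\pi$. Hence
$$|\beta_i(t)-\beta_i(t')|\ge2s_0\sin(\pi/\ell)\ge4s_0/\ell.$$
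The two numbers have equal modulus and satisfy $|\operatorname{Re}|\le\operatorname{Im}$. So their real parts differ by at least as much as their imaginary parts, and therefore by at least $2\sqrt2s_0/\ell$. After division by $3$, this exceeds the side of a cell. The claim follows.

*(III) Each measurement says little about any other time.* Let $\mathcal G$ be the event that
$$\tfrac18\le\|\zeta(0)\|^2\le\tfrac12,\qquad(\zeta(t)^\top\zeta(t'))^2\le\frac{\log N}m\quad\text{whenever }0<|t-t'|<2N.$$
We have $\zeta(t)^\top\zeta(t')=\sum_j\kappa_j\cos(\omega_j(t-t'))$. Here the squared norms $\kappa_j$ of the planar blocks are independent exponentials of mean $1/(4m)$.

By the law of large numbers, with probability tending to one, $\sum_j\kappa_j\in[1/8,1/2]$ and $\sum_j\kappa_j^2\le1/(4m)$. Given such $\kappa_j$, Hoeffding's inequality bounds the failure probability at each lag by $2N^{-2}$. Thus $\mathbb P(\mathcal G^c)\le p_0/4$ for large $N$.

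*(IV) Estimation error.* Reveal $\beta(0)$, $\omega$ and $\zeta(0)$ to the algorithm. Let $N_a(t)$ count its queries in cell $a$ before time $t$, and define
$$\mathcal B_t=\mathcal G\cap\{t\text{ good},\ N_{a(t)}(t)\le4N/(p_0d)\}.$$
This event is determined by the information available before time $t$. At most $p_0d/4$ cells ever receive more than $4N/(p_0d)$ queries. By (II) and (III),
$$\sum_{t\in\mathcal T}\mathbb P(\mathcal B_t)\ge p_0d/2.$$

At a good time, write $a=a(t)$. Apply Lemma III.2 to the target $u_a(t)$, with $\xi=4\sqrt m\,M$. Take the direction whose row $a$ is $\zeta(t)^\top$ and whose other rows vanish. On $\mathcal B_t$,
$$\sigma^2=\frac{\|\zeta(t)\|^4}{16m\|\zeta(t)\|^2+\sum_{\tau<\min(t,N)}\|\nabla\phi_a(x(\tau))\|^2(\zeta(\tau)^\top\zeta(t))^2}
\ge\frac{1/64}{8m+r^2N_a(t)(\log N)/m}\gtrsim\frac1m .$$
The last step uses $r^2N_a(t)\log N\le4m^2/p_0$.

On $\mathcal B_t\cap\{\|M\|\le1\}$ we have $\|\vartheta(t)\|^2\le1/5+1/2<1$, so (3) applies. The estimate $\hat x(t)$ then yields an estimate of $u_a(t)$ with error at most $3e(t)/(c_0r)$. Hence, for a constant $c>0$,
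$$\frac1d\sum_{t\in\mathcal T}\mathbb P\Big(\|M\|\le1,\ e(t)\ge\frac{cr}{\sqrt m}\Big)\ge0.45p_0-e^{-m}\ge\frac{p_0}4.\tag{5}$$
Moreover, $r/\sqrt m\gtrsim\ell^{(n-2)/4}(N\log N)^{-1/4}$.

For $\mathcal E$, take $\ell=\lfloor\min\{H^{1/n},N^{1/(3n+2)}\}\rfloor$ and $\mathcal T=[N,N+d)$. For $\mathcal R$, take $\ell=\lfloor N^{1/(3n+2)}\rfloor$ and sum (5) over $\lfloor N/d\rfloor$ disjoint windows in $[0,N)$. In each case, some $(M,\omega)$ with $\|M\|\le1$ is at least as bad as the average. Lemma III.1 completes the proof. ∎

**Remark 1 (Exogenous queries).** If the queries do not depend on the measurements, as in the analysis of [1], the worst-case error is $\gtrsim N^{-1/(n+2)}$. This is the familiar rate of passive stochastic approximation [14]. To see it here, take $\ell=\lceil N^{1/(n+2)}\rceil$ and a cell with $\mathbb EN_a(N)\le N/d$. Put $\bar b=3x_a$ and $A=I$, and let $u_a\sim\mathcal N(0,1/16)$ be the only random coordinate. With probability at least $1/2$, we have $r^2N_a(N)\le2$. Lemma III.2 and (3) then give error $\gtrsim r$.

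**Remark 2 (Persistent excitation).** The unused coordinates in (2) are inessential. Add $\delta\tilde\phi_i$ to the $i$th component of $g$, where the $\tilde\phi_i$ are rescaled copies of $\phi$ with disjoint supports in $X$. Stack the matrices $C(x)$ at their $p$ centers. Some $p\times p$ minor is a nonzero polynomial in $\delta$, so cycling through the centers is persistently exciting for all small $\delta>0$. By the argument of Lemma III.1, the lower bounds persist for small $\delta$.

## IV. Attaining the bounds without identifying the dynamics

The algorithm has three stages. It rescales the parameters by the spatial scale at which they act, represents their trajectory by one matrix, and learns that matrix online. Put $J=\lceil\log_2N\rceil$, $\mathcal D=\{1,2,4,\dots,2^J\}$ and $\varepsilon=q+\varepsilon_N$.

### A. Removing the parameter dimension

For $0\le j\le J$, choose a $2^{-j}$-net $X_j$ of $X$ with at most $(3\cdot2^j)^n$ points. Let $V_j$ be the span of the rows of $C(x)$ over $x\in X_0\cup\dots\cup X_j$, so that $\dim V_j\lesssim2^{nj}$. Let $E_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, where $V_{-1}=\{0\}$. Define the known matrices
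$$W=\sum_{j=0}^J2^{-j}E_j,\qquad W^+=\sum_{j=0}^J2^jE_j,\qquad D(x)=C(x)W^+.$$
Since $C(\cdot)E_j$ vanishes on $X_{j-1}$ for $j\ge1$, we have $\|C(x)E_j\|\le2K2^{-j}$ for all $j$. Similarly, $C-DW$ vanishes on $X_J$. Therefore, on $X$,
$$\|D(x)\|^2\le4K^2(J+1),\qquad\|C(x)-D(x)W\|\le K/N.\tag{6}$$

**Lemma IV.1 (Approximation).** For each instance there is a matrix $B$, with range in $V_J$, such that $\|B\|\le2$ and $\|B\|_F^2\lesssim N\varepsilon_N\log N$. Moreover, the quantities
$$z(t)=W\bar\theta+B\vartheta(t),\qquad\varrho(t)=\sup_{x\in X}\|C(x)\theta(t)-D(x)z(t)\|$$
satisfy $\mathbb E\varrho(t)^2\lesssim\sqrt{\varepsilon_N}\log^2N$.

*Proof.* Write $C\theta-Dz=(C-DW)\theta+D(W-B)\vartheta$. By (6), the first term contributes $O(N^{-2})$. For $n\le2$, take $B=W$, since $\|W\|_F^2\lesssim\sum_{j\le J}2^{(n-2)j}\lesssim\log N$.

For $n\ge3$, let $\ell$ be the power of two in $[N^{1/(3n+2)},2N^{1/(3n+2)})$. Write $W=W'+W''$, where $W'$ contains the terms with $2^j\le\ell$. Then $\|W'\|_F^2\lesssim\ell^{\,n-2}$ and $\|W''\|\le1/\ell$.

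Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\ell^{-n}$. Its rank is at most $\ell^n$, because $\operatorname{tr}\Sigma\le1$. Take $B=W'+W''\Pi$. Then $\|B\|\le2$ and $\|B\|_F^2\lesssim\ell^{\,n-2}\lesssim N\varepsilon_N$.

The Gaussian vector $(W-B)\vartheta=W''(I-\Pi)\vartheta$ has covariance of norm at most $\ell^{-n-2}\le\sqrt{\varepsilon_N}$. By (6) and the Gaussian maximal inequality,
$$\mathbb E\max_{x\in X_J}\|D(x)(W-B)\vartheta\|^2\lesssim\sqrt{\varepsilon_N}\log^2N.$$
Finally, $W^+W''$ is an orthogonal projection, so $x\mapsto D(x)(W-B)$ is $K$-Lipschitz. Passing from $X_J$ to $X$ thus costs a constant factor and an additive $O(N^{-2})$. ∎

The matrix $B$ is used only in the analysis.

### B. Representing the trajectory by one matrix

Extend $\vartheta$ stationarily to negative times. For $L\in\mathcal D$, define
$$\nu_L(s)=\tfrac12\big(\vartheta(s)-A^L\vartheta(s-L)\big)\quad(L<2^J),\qquad\nu_{2^J}(s)=\vartheta(s).$$
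The average $L^{-1}\sum_{a=0}^{L-1}A^a\vartheta(t-a)$ equals $\vartheta(t)$ at $L=1$. Its value at $L$ minus its value at $2L$ is $L^{-1}\sum_{a=0}^{L-1}A^a\nu_L(t-a)$. Telescoping gives
$$\vartheta(t)=\sum_{L\in\mathcal D}\frac1L\sum_{a=0}^{L-1}A^a\nu_L(t-a).\tag{7}$$
For $L<2^J$, the covariance of $2\nu_L(s)$ is $\sum_{j<L}A^jQ(A^j)^\top\preceq\Sigma$. Since $2^J\ge N$, for every $L\in\mathcal D$ we have
$$\mathbb E\|\nu_L(s)\|^2\le\min\{1,\ K^2L(q+1/N)\}.\tag{8}$$

Consider symmetric matrices with the following indices. For each $L\in\mathcal D$ there are *vector indices* $(L,a)$, $0\le a<L$, each carrying a copy of $V_J$. There are also *scalar indices* $[L,s]$, $-2N\le s<2N$.

For $v\in V_J$ and $0\le t<2N$, let $G_t(v)$ equal $\begin{bmatrix}0&v\\v^\top&0\end{bmatrix}$ on each index pair $\{(L,a),[L,t-a]\}$, and zero elsewhere. These pairs are disjoint, so $\|G_t(v)\|=\|v\|$ and $\operatorname{tr}G_t(v)^2\le8N\|v\|^2$. Define the linear map $U_t$, with values in $V_J$, by
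$$\langle G_t(v),Z\rangle=2v^\top U_t(Z).$$
With $\lambda=c_1\log^2N$ for a large constant $c_1$, let
$$\mathcal Z=\big\{Z\succeq0:\ \operatorname{tr}Z\le\lambda N\varepsilon,\ \ \|U_t(Z)\|\le\lambda,\ \ \langle G_t(v)^2,Z\rangle\le\lambda\|v\|^2\ \text{ for all }t,v\big\}.$$
This set is compact, convex and independent of the unknown dynamics. Add unused indices, if needed, so that the matrix size $P$ is at least $8\lambda N^2\varepsilon$. Then $(\lambda N\varepsilon/P)I\in\mathcal Z$ and $\log P\lesssim\log N$.

**Lemma IV.2 (Representation).** With probability at least $1-1/N$ over the trajectory, there is $Z^*\in\mathcal Z$ such that $U_t(Z^*)=z(t)$ for all $0\le t<2N$. On the same event, $\|\vartheta(t)\|^2\lesssim\log N$ at these times.

*Proof.* A nonzero centered Gaussian vector satisfies $\mathbb P(\|\nu\|^2>h\,\mathbb E\|\nu\|^2)\le2e^{-h/4}$. By a union bound, with the stated probability every $\|\nu_L(s)\|^2$ is at most $O(\log N)$ times the right side of (8).

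Put $O_{L,a}=BA^a$. For $L=2^J$ only, append the column $W\bar\theta$ to $O_{L,a}$ and the entry $1$ to $\nu_L(s)$. Let $F_L$ have block row $L^{-1/2}O_{L,a}$ at index $(L,a)$ and row $L^{-1/2}\nu_L(s)^\top$ at index $[L,s]$. Set $Z^*=\bigoplus_LF_LF_L^\top$, extended by zero.

By (7), $U_t(Z^*)=z(t)$, and this vector has norm $O(\sqrt{\log N})$. Next, $\|O_{L,a}\|\le3K$ and $\|O_{L,a}\|_F^2\le K^2(\|B\|_F^2+1)$. Hence
$$\operatorname{tr}Z^*=\sum_L\frac1L\Big(\sum_a\|O_{L,a}\|_F^2+\sum_s\|\nu_L(s)\|^2\Big)\lesssim N\varepsilon\log^2N,$$
$$\langle G_t(v)^2,Z^*\rangle=\sum_L\frac1L\sum_a\big(\|O_{L,a}^\top v\|^2+\|v\|^2\|\nu_L(t-a)\|^2\big)\lesssim\|v\|^2\log^2N.$$
So $Z^*\in\mathcal Z$ when $c_1$ is large. ∎

### C. Computing the forecast

We use the following guarantee for matrix multiplicative weights [12, Section 3.1]. Let $\mathcal Z$ be a closed convex set of positive semidefinite $P\times P$ matrices of trace at most $T$, containing $Z_1=(T/P)I$. Obtain $Z_{i+1}$ by projecting $\exp(\log Z_i-\eta\Lambda_i)$ onto $\mathcal Z$ in quantum relative entropy. If the $\Lambda_i$ are symmetric and $\eta\|\Lambda_i\|\le1$, then for every $Z\in\mathcal Z$,
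$$\sum_i\langle\Lambda_i,Z_i-Z\rangle\le\eta\sum_i\langle\Lambda_i^2,Z_i\rangle+\frac{T\log P}\eta.\tag{9}$$

For each $H\in\mathcal D$ we run a *tracker*. It divides time into blocks of length $H$ and keeps two copies of this iteration, one for even blocks and one for odd blocks. Both use
$$T=\lambda N\varepsilon,\qquad\eta=(2\lambda^3)^{-1}\min\{1/H,\sqrt\varepsilon\}.$$
At time $t$, in a block whose copy holds $Z$, the tracker proposes
$$\hat\theta(t)=W^+U_t(Z),\qquad\hat x(t)\in\arg\min_{x\in X}f(x,\hat\theta(t)).$$

At each time, one tracker is drawn uniformly and its proposal is queried. Put $\pi_t=J+1$ for that tracker and $\pi_t=0$ for the others. At the end of a block $\mathcal I$, the copy in use is updated with
$$\Lambda=\sum_{t\in\mathcal I}G_t(v_t),\qquad v_t=\pi_tD(\hat x(t))^\top\big(C(\hat x(t))\hat\theta(t)-y(t)\big).$$
Because the copies alternate, $\hat x(t)$ depends only on measurements before time $t-H$.

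**Lemma IV.3 (Cumulative error).** If the procedure runs for $0\le t<2N$, tracker $H$ satisfies
$$\sum_t\mathbb Ee(t)^2=\tilde O\big(N(\sqrt\varepsilon+H\varepsilon)\big).$$
The same holds for a tracker run alone with $\pi_t\equiv1$.

*Proof.* Condition on a trajectory as in Lemma IV.2, and on the event that $\|w_m(t)\|\le\lambda/2$ for all $t$. The excluded event has probability at most $2/N$, so it contributes $O(1)$. Under this conditioning, the $w_m(t)$ remain independent and centered.

For large $c_1$, we have $\|y(t)\|\le\lambda$, $\|D(x)\|^2\le\lambda$ and $J+1\le\lambda$. So $\|v_t\|\le2\lambda^3$ and $\eta\|\Lambda\|\le1$.

Write $C_t=C(\hat x(t))$, $D_t=D(\hat x(t))$, and
$$\gamma_t=C_t(\hat\theta(t)-\theta(t)),\qquad\delta_t=C_t\theta(t)-D_tz(t).$$
Then $\|\delta_t\|\le\varrho(t)$, and
$$v_t=\pi_tD_t^\top(\gamma_t-w_m(t)),\qquad D_t(U_t(Z)-z(t))=\gamma_t+\delta_t.$$

Condition also on the history before a block $\mathcal I$. This fixes $Z$ and all $D_t,\gamma_t,\delta_t$ in the block. The $v_t$ in the block are then independent, with means $D_t^\top\gamma_t$. Hence
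$$\mathbb E\langle\Lambda,Z-Z^*\rangle=2\sum_{t\in\mathcal I}\gamma_t^\top(\gamma_t+\delta_t)\ge\sum_{t\in\mathcal I}\big(\|\gamma_t\|^2-\varrho(t)^2\big).$$
Also, $\langle\Lambda^2,Z\rangle=\|\Lambda Z^{1/2}\|_F^2$, and $\|G_t(v)Z^{1/2}\|_F^2\le\lambda\|v\|^2$ because $Z\in\mathcal Z$. Splitting $\Lambda$ into its mean and independent centered terms gives
$$\mathbb E\langle\Lambda^2,Z\rangle\le\lambda^2H\sum_{t\in\mathcal I}\|\gamma_t\|^2+4\lambda^7|\mathcal I|.$$

Substitute these bounds into (9) for both copies. Since $\eta\lambda^2H\le1/2$,
$$\tfrac12\sum_t\mathbb E\|\gamma_t\|^2\le\sum_t\varrho(t)^2+8\eta\lambda^7N+\frac{2\lambda N\varepsilon\log P}\eta.$$
The last two terms are $\tilde O(N(\sqrt\varepsilon+H\varepsilon))$. Average over the trajectory using Lemma IV.1, and note that $e(t)\le\|\gamma_t\|$ by (1). ∎

**Theorem IV.4 (Forecasting uniformly in $p$).** There is an algorithm, given only $g,N,q,K$, such that on every instance in $\mathcal P(q)$ and for every $h\ge1$,
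$$\mathbb E\,e(N-1+h)=\tilde O\big(\Phi_h(q+\varepsilon_N)\big).$$

*Proof.* The claim is trivial for $h>N$. Draw $t_0$ uniformly from $\{0,\dots,N-1\}$, and start the procedure at time $t_0$ with its clock set to zero. For $t=N-1+h$, output the proposal of the tracker with $h\le H<2h$. This proposal uses only measurements before time $N$.

By stationarity, its error given $t_0$ has the law of the error at time $t-t_0$ in Lemma IV.3. That time is uniform on $N$ values in $[0,2N)$. Therefore $\mathbb Ee(t)^2=\tilde O(\sqrt\varepsilon+h\varepsilon)$. Jensen's inequality and $e\le2$ finish the proof. ∎

**Theorem IV.5 (Minimax rates).** Fix $n\ge1$ and $K\ge4$. For $0<q\le1/2$ and $1\le H\le N$, the following hold.

1. With known dynamics, $\mathcal E^\circ=\tilde\Theta(\Phi_H(q+1/N))$ and $\mathcal R^\circ=\tilde\Theta(N\sqrt q+\sqrt N)$.
2. With unknown dynamics,
$$\mathcal R=\tilde\Theta\big(N\sqrt q+N^{\max\{1/2,\ 2n/(3n+2)\}}\big).$$
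3. If $n\le2$, or $q\ge\varepsilon_N$, or $N^{n/(3n+2)}\le H\le N^{(n+2)/(3n+2)}$, then
$$\mathcal E=\tilde\Theta\big(\Phi_H(q+\varepsilon_N)\big).$$

*Proof.* *Part 1.* The lower bounds are Lemma III.3. For the upper bounds, put $\epsilon=q+1/N$, and stack the vectors $L^{-1/2}\nu_L(s)$, for $L\in\mathcal D$ and $-2N\le s<2N$, into $\xi^*$. By (8), $\mathbb E\|\xi^*\|^2\lesssim N\epsilon\log N$. By (7), $\vartheta(t)=\Psi_t\xi^*$ for a known matrix $\Psi_t$ with
$$\Psi_t\Psi_t^\top=\sum_L\frac1L\sum_{a<L}A^a(A^a)^\top\preceq K^2(J+1)I.$$
So $\|C(x)\Psi_t\|^2\le\lambda$.

Run one tracker with block length $H$, in which each copy holds a vector $\xi$, initially zero. Use $\hat\theta(t)=\bar\theta+\Psi_t\xi$ and the block update
$$\xi'=\xi-\eta\sum_{t\in\mathcal I}\Psi_t^\top C_t^\top(C_t\hat\theta(t)-y(t)),\qquad\eta=\lambda^{-1}\min\{1/H,\sqrt\epsilon\}.$$
Expanding the square gives
$$\mathbb E\|\xi'-\xi^*\|^2\le\mathbb E\|\xi-\xi^*\|^2-(2\eta-\eta^2\lambda H)\sum_{t\in\mathcal I}\mathbb E\|\gamma_t\|^2+\eta^2\lambda n|\mathcal I|.$$
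Since $\eta\lambda H\le1$, summing over blocks yields $\sum_{t<2N}\mathbb E\|\gamma_t\|^2=\tilde O(N(\sqrt\epsilon+H\epsilon))$. By (1), the case $H=1$ bounds $\mathcal R^\circ$. The random start of Theorem IV.4 bounds $\mathcal E^\circ$.

*Part 2.* The upper bound is Lemma IV.3 for the single tracker $H=1$. The lower bound combines Lemma III.3 and Theorem III.4.

*Part 3.* The upper bound is Theorem IV.4. If $n\le2$ or $q\ge\varepsilon_N$, Lemma III.3 matches it. In the remaining case $H\le\varepsilon_N^{-1/2}$, so $\Phi_H(q+\varepsilon_N)\le\Phi_H(q)+2\varepsilon_N^{1/4}$. Lemma III.3 matches the first term, and Theorem III.4 matches the second. ∎

## V. Examples and comparisons

Take $q\le1/N$ and $H=\lceil N^{1/3}\rceil$. The table gives the forecast error up to logarithmic factors.

| Decision variables $n$ | Known dynamics | Unknown dynamics | Unknown dynamics, exogenous queries (lower bound only) |
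|---|---|---|---|
| $1,2$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ |
| $3$ | $N^{-1/4}$ | $N^{-5/22}$ | $N^{-1/5}$ |
| $4$ | $N^{-1/4}$ | $N^{-3/14}$ | $N^{-1/6}$ |
| any $n\ge3$ | $N^{-1/4}$ | $N^{-(n+2)/(6n+4)}$ | $N^{-1/(n+2)}$ |

These results show how far [1, Theorem III.4] can be improved on $\mathcal P(q)$. With feedback queries, the bias $k\|A-I\|$ can be removed, along with all dependence on $p$, the excitation level and the stability margin. The rate $\sqrt{\log N/N}$ cannot then be kept, and for $n\ge3$ exogenous queries cannot attain the optimal exponent. Both numerical examples in [1] have $n=2$, the largest dimension in which unknown dynamics always cost at most logarithmic factors in this minimax sense.

The hard instances have $p$ growing with $N$. For the window above, Theorem III.4 uses $p=\tilde O(N^{n/(3n+2)})$. The lower bounds therefore do not exclude faster convergence in $N$ on a fixed instance.

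## VI. Conclusion

Under (A1)–(A3), a moving minimizer can be tracked and forecast at rates that do not depend on the number of latent parameters. For small process noise, not knowing their dynamics has a polynomial worst-case price exactly when there are at least three decision variables.

For $n\ge3$ and $q<\varepsilon_N$, we have not determined the forecast error for windows outside the range in Theorem IV.5. Our algorithm also uses matrices of size $N^{O(n)}$, so a practical method with the same rates remains to be found.
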